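# More ambiguity, less risk: finite-sample dominance of robust CVaR portfolios in efficient normal markets

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare the out-of-sample risk of portfolios that minimize an estimated risk measure with that of their robust counterparts. Returns are i.i.d. normal, and the market is efficient in the sense that all feasible portfolios have the same expected return. Ambiguity sets are centered at the sample moments, and there is no return target. We prove two results for every sample size of at least two, every number of assets, and every compact convex constraint set. First, for CVaR (conditional value at risk) and every other law-invariant coherent risk measure, the true volatility of the selected portfolio is stochastically nonincreasing in the radius of the ellipsoid of ambiguous means. Second, adding ambiguity in the distribution and covariances never increases it. Hence every risk-averse investor weakly prefers the robust CVaR portfolio to the nominal one, which answers a question of Lotfi and Zenios in this setting. We also identify limits of the result. Among elliptical laws with a density and finite fourth moments, only the normal law gives dominance for all mean-deviation measures. Dominance can fail for CVaR under Student returns, and against nominal VaR (value at risk) even under normal returns.

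**Keywords** Risk management · Data ambiguity · Coherent risk measures · Portfolio optimization · Stochastic dominance · Kac–Rice formula.

## 1 Introduction

Portfolio models are solved with estimated data and judged on returns that have not been observed. This is a particular difficulty for tail risk. CVaR is coherent (Artzner et al., 1999) and can be minimized by linear programming (Rockafellar and Uryasev, 2000), but the minimizer depends on a few scenarios and is fragile (Lim et al., 2011). Robust optimization responds by minimizing the worst risk over an ambiguity set. The protection is usually expected to carry a price (Bertsimas and Sim, 2004).

Lotfi and Zenios (2018) developed robust VaR and CVaR models under joint ambiguity in the distribution, means, and covariances. In their experiments with constrained risk minimization they detected no such price. They closed by asking whether, in efficient markets, a robust portfolio always performs at least as well as its nominal counterpart.

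This paper proves that the answer is affirmative for CVaR minimization in normal markets. The result is exact at every sample size, including samples smaller than the number of assets. It allows any compact convex constraint set, and it orders the whole distribution of out-of-sample volatility. It also ranks robust models among themselves: each additional layer of ambiguity helps, and so does each increase of the radius. Monotonicity in the radius holds for all law-invariant coherent risk measures. For nominal VaR, and for some heavy-tailed markets, we prove that the answer is negative.

### 1.1 Review of out-of-sample comparisons

The robust models we study are due to El Ghaoui et al. (2003) for distribution ambiguity, Paç and Pınar (2014) for distribution and mean ambiguity, and Lotfi and Zenios (2018) for the joint ellipsoid of Schöttle and Werner (2009). Ellipsoids for the means alone were used by Ceria and Stubbs (2006). Scherer (2007) questioned whether such models improve performance.

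General comparisons of robust and sample-based optimization are mostly local or asymptotic. Gotoh et al. (2021) and Anderson and Philpott (2022) study small radii. Lam (2021) shows that, without side information, robustification cannot improve the asymptotic distribution of the optimality gap. In our setting normality supplies such information. Closest in subject are Lauprete et al. (2002), who compare the asymptotic efficiency of shortfall and variance minimization for elliptical returns.

Exact distributions are available for mean-variance portfolios under linear equality constraints (Kan and Smith, 2008). In regression, Bean et al. (2013) and Thrampoulidis et al. (2018) compare convex loss functions in the high-dimensional limit. The latter work uses the comparison inequality of Gordon (1988), which bounds optimal values and locates the optimizer through concentration. In finite samples, plausible orderings can reverse under convex constraints (Al-Ghattas, 2026). We know of no published finite-sample ranking of robust and nominal CVaR portfolios under general convex constraints.

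Our proof counts solutions of the optimality conditions with the Kac–Rice formula, an idea used for Gaussian linear objectives by Taylor et al. (2016). The count separates into a factor for the constraints and a factor for the risk measure, in the spirit of the Gaussian kinematic formula (Adler and Taylor, 2007) and of conic Steiner formulas (McCoy and Tropp, 2014). The second factor is a power series. The main step shows that robustification lowers every one of its coefficients, even though the objective contains the estimated mean.

Section 2 defines the market and the models. Section 3 establishes dominance, Section 4 tests the assumptions, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Nominal and robust risk minimization

An investor observes $S\ge2$ return vectors $\xi_1,\dots,\xi_S\in\mathbb R^n$. She selects a portfolio from a nonempty compact convex set $\mathbb X$ that does not depend on the sample.

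**Definition 1** (Efficient normal market) The observed and future returns are independent $N(\mu,\Gamma)$ vectors, $\Gamma\succ0$, and $\mu^\top x$ takes the same value $\mu_0$ for all $x\in\mathbb X$.

Thus no feasible portfolio has an expected excess return over another. This is the sense of efficiency used for index tracking by Lotfi and Zenios (2018, Section 3.3). The true volatility of $x$ is $\sigma(x)=(x^\top\Gamma x)^{1/2}$.

The scenario losses form the vector $L(x)=(-\xi_i^\top x)_{i\le S}$. We write $\operatorname{mean}$ and $\operatorname{sd}$ for the mean and standard deviation of a vector in $\mathbb R^S$, with divisor $S$. In terms of the sample moments, $\operatorname{mean}L(x)=-\hat\mu^\top x$ and $\operatorname{sd}L(x)=(x^\top\hat\Gamma x)^{1/2}$.

**Definition 2** (Admissible risk measure) A function $\rho:\mathbb R^S\to\mathbb R$ is admissible if it is convex and positively homogeneous, $\rho(L+c\mathbf 1)=\rho(L)+c$ for all $c\in\mathbb R$, and $\rho\ge\operatorname{mean}$. We denote by $x(\rho)$ the minimizer of $\rho(L(x))$ over $\mathbb X$.

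The minimizer is almost surely unique by Proposition 1 below. Every law-invariant coherent risk measure is admissible, since averaging over permutations of the scenarios gives $\rho\ge\operatorname{mean}$. So is the mean plus any deviation measure.

Fix $\alpha\in(0,1)$ and a radius $\delta\ge0$, and let $k_\alpha=\sqrt{\alpha/(1-\alpha)}$. We consider four models.

I. Nominal CVaR: $\quad\rho_{\rm I}=\mathrm{CVaR}_\alpha$, computed from the scenarios.

II. Ambiguous means: $\quad\rho_{\rm II}=\mathrm{CVaR}_\alpha+\dfrac{\delta}{\sqrt S}\operatorname{sd}$.

III. Ambiguous means and distribution: $\quad\rho_{\rm III}=\operatorname{mean}+\Big(k_\alpha+\dfrac{\delta}{\sqrt S}\Big)\operatorname{sd}$.

IV. Joint ambiguity in means, covariances, and distribution: $\quad\rho_{\rm IV}=\operatorname{mean}+k_\alpha(\delta)\operatorname{sd}$, where
$$
k_\alpha(\delta)=\max_{\kappa\in[0,1]}\left\{k_\alpha\sqrt{1+\delta\sqrt{\tfrac{2(1-\kappa)}{S-1}}}+\delta\sqrt{\tfrac{\kappa}{S}}\right\}.
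$$

Model II is the worst case when all scenarios are shifted by $\delta\hat\Gamma^{1/2}w/\sqrt S$ with $|w|\le1$. The same shift turns any admissible $\rho$ into $\rho+\delta\operatorname{sd}/\sqrt S$. Models III and IV have the objectives of (19) and (15) in Lotfi and Zenios (2018), with the ellipsoid centered at $(\hat\mu,\hat\Gamma)$. We use the same formulas when $\hat\Gamma$ is singular.

The empirical distribution has the sample moments, so it belongs to the distribution ambiguity set. Therefore
$$
\rho_{\rm I}\le\rho_{\rm II}\le\rho_{\rm III}\le\rho_{\rm IV}.\tag{1}
$$
These are inequalities between in-sample objectives. By themselves they say nothing about the true risk of the minimizers.

## 3 Out-of-sample dominance of robust portfolios

We write $U\le_{\rm st}U'$ if $\mathbb P(U>t)\le\mathbb P(U'>t)$ for all $t$. We first express the law of out-of-sample volatility through a power series, and then compare the series of different models.

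### 3.1 The law of out-of-sample volatility

Let $d=S-1$. Rotate $\mathbb R^S$ so that $\mathbf 1/\sqrt S$ is the first coordinate vector, and write $L=(a,z)\in\mathbb R\times\mathbb R^d$. An admissible measure becomes
$$
\sqrt S\,\rho(L)=R_D(L):=a+D(z),
$$
with $D$ sublinear and nonnegative, and $\sqrt S\operatorname{sd}(L)=|z|$. Put $X=\Gamma^{1/2}\mathbb X$. In an efficient normal market, $\sigma(x(\rho))$ has the law of $|x_D|$, where
$$
x_D=\operatorname*{argmin}_{x\in X}R_D(Gx)\tag{2}
$$
and $G$ is an $S\times n$ standard Gaussian matrix.

Problem (2) makes sense for any convex Lipschitz function $D$. For such $D$, for $s>0$ and for $y\in\mathbb R^d$, define
$$
V(y)=\min_{|z-y|\le s}\Big\{D(z)-\sqrt{s^2-|y-z|^2}\Big\}.\tag{3}
$$
The minimizer $z$ is unique and interior. It is characterized by
$$
y=z+s\,p/\ell,\qquad p\in\partial D(z),\qquad \ell=\sqrt{1+|p|^2}.\tag{4}
$$
So $z$, $p$ and $\ell$ are functions of $y$. Let $Y$ be standard Gaussian in $\mathbb R^d$ and let $\Phi$ be the normal distribution function. For $v\in\mathbb R$ set
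$$
T_D(v,s)=e^{sv+s^2/2}\;\mathbb E\,\Phi\big((v+s)\,\ell(Y)-p(Y)^\top Y\big).\tag{5}
$$

**Proposition 1** *Let $D$ be convex and Lipschitz. Convergence of such functions means locally uniform convergence with a common Lipschitz constant.*

1. *The minimizer $x_D$ is almost surely unique. It converges almost surely when $D$ converges and $X$ converges in the Hausdorff metric.*
2. *We have $T_D(v,s)=\sum_{m\ge0}T_{D,m}(v)s^m$ for all $s>0$. The coefficients are nonnegative and continuous in $D$.*
3. *Let $X$ be a polytope that meets the open unit ball, and suppose no face has an affine hull at distance exactly one from the origin. There are nonnegative measures $\pi_m$ on $\mathbb R$, depending only on $X$, such that*
$$
\mathbb P(|x_D|>1)=\sum_{m=0}^{n-1}\int T_{D,m}(v)\,\pi_m(dv)\tag{6}
$$
*whenever $\mathbb P(|x_D|=1)=0$.*

**Proof.** See Appendix A.1, where (10) gives the measures explicitly.

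### 3.2 Comparison of nominal and robust models

**Proposition 2** *Let $D_0$ be sublinear and nonnegative. Suppose that either*

*(i) $D_1=D_0+\delta|\cdot|$ with $\delta\ge0$, or*

*(ii) $D_1=k|\cdot|\ge D_0$.*

*Then $T_{D_1,m}(v)\le T_{D_0,m}(v)$ for all $m$ and $v$. The inequality is strict if $D_1\ne D_0$, $v>0$ and $m\le d-1$.*

**Proof.** See Appendix A.2.

We now obtain the main result.

**Theorem 1** *Consider an efficient normal market with any $S\ge2$, any $n$, and any compact convex $\mathbb X$. Let $\rho$ be admissible.*

*(i) (Radius of ambiguity) If $0\le\delta\le\delta'$, then*
$$
\sigma\big(x(\rho+\delta'\operatorname{sd})\big)\le_{\rm st}\sigma\big(x(\rho+\delta\operatorname{sd})\big).
$$

*(ii) (Distribution ambiguity) If $\rho\le\operatorname{mean}+k\operatorname{sd}$, then*
$$
\sigma\big(x(\operatorname{mean}+k\operatorname{sd})\big)\le_{\rm st}\sigma\big(x(\rho)\big).
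$$

*In both cases the expected variance decreases strictly if the two risk measures differ and $\mathbb X$ is a polytope in $\{\mathbf 1^\top x=1\}$ with $1\le\dim\mathbb X\le S-1$.*

**Proof.** Each case corresponds to a pair $D_0,D_1$ as in Proposition 2. First let $X$ be a polytope. By homogeneity, replacing $X$ with $X/t$ divides both minimizers by $t$. For all but countably many $t>\min_X|x|$, formula (6) applies to $X/t$ and to both functions. Proposition 2 then gives
$$
\mathbb P(|x_{D_1}|>t)\le\mathbb P(|x_{D_0}|>t).
$$
The inequality is trivial for $t<\min_X|x|$, and right-continuity extends it to all $t$. For general $X$, approximate by polytopes and use Proposition 1(1), since $\le_{\rm st}$ is preserved under convergence in law.

For strictness, take a nonexceptional $t$ strictly between $\min_X|x|$ and $\max_X|x|$. The relative interior of $X/t$ meets the unit sphere. Its normal space contains a vector $\nu$ with $\nu^\top x<0$, because of the budget constraint. By (10), $\pi_m(0,\infty)>0$ for $m=\dim X-1\le d-1$. The tail inequality is therefore strict for almost every $t$ in a nonempty interval. $\square$

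### 3.3 Ranking the robust VaR and CVaR models

**Corollary 1** *In an efficient normal market, for every $\alpha\in(0,1)$ and $\delta\ge0$,*
$$
\sigma(x(\rho_{\rm IV}))\le_{\rm st}\sigma(x(\rho_{\rm III}))\le_{\rm st}\sigma(x(\rho_{\rm II}))\le_{\rm st}\sigma(x(\rho_{\rm I})).
$$
*Each of the first three volatilities is stochastically nonincreasing in $\delta$. In each of these comparisons, the next-period return of the more robust portfolio has*

1. *at least as large an expected utility, for every concave utility;*
2. *no larger VaR at any level of at least $1/2$, and no larger CVaR at any level;*
3. *at least as large a Sharpe ratio, provided $0\notin\mathbb X$ and $\mu_0$ is at least the risk-free rate.*

**Proof.** The orderings follow from (1) and Theorem 1. The next-period return has the law of $\mu_0+\sigma Z$, where $Z$ is standard normal and independent of the volatility $\sigma$ of the selected portfolio. Couple the two volatilities so that they are ordered almost surely. For concave $u$, the function $\sigma\mapsto\mathbb E u(\mu_0+\sigma Z)$ is nonincreasing. This gives the claims on utility, CVaR and variance. For $c\ge0$ the function $\sigma\mapsto\mathbb P(\sigma Z>c)$ is nondecreasing, which gives the claim on VaR. $\square$

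**Remark 1** The utility and risk comparisons apply to each period of an active strategy that re-optimizes on a rolling window. They also hold, by conditioning, when $\Gamma$ is random but constant over the estimation and holding periods.

**Remark 2** Suppose $\hat\Gamma\succ0$. The worst-case CVaR over a type-1 Wasserstein ball of radius $\varepsilon$, with ground norm $|\hat\Gamma^{-1/2}\cdot|$ and unrestricted support, is $\mathrm{CVaR}_\alpha+\varepsilon\operatorname{sd}/(1-\alpha)$ (Mohajerin Esfahani and Kuhn, 2018). Theorem 1(i) therefore gives monotonicity in this Wasserstein radius as well.

**Remark 3** The worst case of a law-invariant coherent measure over all distributions with the sample moments has the form $\operatorname{mean}+k\operatorname{sd}$ (Li, 2018). When $k$ is finite, Theorem 1(ii) compares each such measure with its own robust counterpart.

## 4 Tests of the assumptions

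Throughout this section $n\ge2$ and all assets have the same mean. Let $x_0$ be the fully invested portfolio of minimum variance, and let $x_1$ be a zero-cost portfolio with the same variance. Their returns are uncorrelated. We use the constraint sets
$$
\mathbb X_\varepsilon=\{x_0+\beta x_1:|\beta|\le\varepsilon\},
$$
on which the variance is $\sigma(x_0)^2(1+\beta^2)$.

### 4.1 Non-normal returns

**Theorem 2** *Let returns be i.i.d. elliptical with a density and finite fourth moments, and let $\mathbb X=\mathbb X_1$.*

1. *If the returns are not normal, there are a mean-deviation measure $\rho$, admissible for every $S$, and values of the constants for which both parts of Theorem 1 fail for all large $S$.*
2. *Fix $\alpha$. If the returns are Student with degrees of freedom above four and sufficiently close to four, then for every $k\ge k_\alpha$, Theorem 1(ii) fails for $\rho=\mathrm{CVaR}_\alpha$ and all large $S$.*

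**Proof.** See Appendix A.3. The measure in the first part need not be monotone.

**Remark 4** Formula (17) in the proof measures the gain under normality. The limit of $\sqrt S\hat\beta$ has variance $1/\alpha$ for model III with $\delta=0$. For model I the variance is $(1-\alpha)/\varphi(\Phi^{-1}(\alpha))^2$, where $\varphi$ is the normal density. At $\alpha=0.95$ these are $1.05$ and $4.70$, so the nominal model needs about 4.5 times as much data.

**Remark 5** The form of the ambiguity set matters. Allowing scenario probabilities up to $5/S$, a box set as in Zhu and Fukushima (2009), turns $\mathrm{CVaR}_{0.95}$ into $\mathrm{CVaR}_{0.99}$. This raises the limiting variance from $4.70$ to $14.08$.

### 4.2 Nominal VaR

Robust VaR and robust CVaR minimization are the same problem (Lotfi and Zenios, 2018). Their nominal versions, however, compare differently with it. Nominal VaR is the $\lceil\alpha S\rceil$-th smallest scenario loss, which is in general not convex.

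**Theorem 3** *Let returns be i.i.d. normal and fix $\alpha\in(0,1)$. For all sufficiently large $S$ there is an $\varepsilon>0$ with the following property. On $\mathbb X_\varepsilon$, the nominal VaR portfolio has strictly smaller expected variance than $x(\operatorname{mean}+k\operatorname{sd})$, for every $k\ge0$.*

**Proof.** See Appendix A.4.

Under tight constraints a convex model almost always selects an endpoint. The local minima of nominal VaR keep the portfolio in the interior more often.

## 5 Conclusions

The question whether robust portfolios are never inferior to nominal ones in efficient markets has the following answers.

1. With i.i.d. normal returns, robust CVaR portfolios stochastically dominate nominal CVaR portfolios for every $S\ge2$ and under all compact convex constraints.
2. In the same markets, a larger ellipsoid for the means never increases out-of-sample volatility in the stochastic order, for any law-invariant coherent risk measure.
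3. Dominance can fail under heavy tails, and it can fail against nominal VaR.

The positive results concern risk minimization with a fixed radius and ambiguity sets centered at the sample moments. They do not cover return targets, radii chosen from the same sample, or markets in which feasible portfolios have different expected returns. Determining the non-normal markets in which dominance holds for CVaR itself remains open.

## A Appendix: Proofs

We write $\varphi_j$ for the standard Gaussian density in dimension $j$. The $i$-th elementary symmetric function of the eigenvalues of $A$ is $e_i(A)$. For power series in $s$, the relation $f\succcurlyeq g$ means that all coefficients of $f-g$ are nonnegative.

### A.1 Proof of Proposition 1

**Uniqueness.** Fix all rows of $G$ except the first. The optimal value of (2) is a finite concave function of the first row, and every minimizer is a supergradient. Such a function is differentiable almost everywhere, so the minimizer is almost surely unique. When $D$ and $X$ converge, limit points of minimizers are minimizers. This proves part 1.

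**The series.** Suppose first that $D$ is smooth. At $L=(a,z)$ put $p=\nabla D(z)$ and
$$
\theta=(1,p)/\ell,\qquad u=L^\top\theta,\qquad A=\partial\theta/\partial L .
$$
With $P=I-\theta\theta^\top$ we have $A=P\nabla^2R_D/\ell$. So $A$ has the same eigenvalues as the positive semidefinite matrix $\bar A=AP$.

By (4), the map $L\mapsto L+s\theta$ is a bijection of $\mathbb R^S$, with Jacobian $\det(I+sA)$. The image $(b,y)$ of $L$ satisfies $b<(v+s)\ell-p^\top y$ exactly when $u<v$. Also
$$
\varphi_S(L+s\theta)=\varphi_S(L)\,e^{-su-s^2/2}.\tag{7}
$$
Changing variables in (5) gives
$$
T_D(v,s)=\int_{u<v}e^{s(v-u)}\det(I+sA)\,\varphi_S(L)\,dL .\tag{8}
$$
This is a power series with nonnegative coefficients, bounded by $e^{sv+s^2/2}$ for $s>0$.

If $D_j\to D$, the minimizer in (3) converges, and hence so does $p$. Thus $T_{D_j}(v,s)\to T_D(v,s)$ for each $s>0$. Take the $D_j$ to be mollifications of $D$. Their series are locally uniformly bounded in the complex plane, so Vitali's theorem shows that $T_D$ is a power series with the limiting coefficients. The same argument then gives continuity along any convergent sequence. This proves part 2. Evaluating at $s=1/(1+|v|)$ also gives
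$$
T_{D,m}(v)\le e^{3/2}(1+|v|)^m.\tag{9}
$$

**Optimality conditions.** Let $D$ be smooth and $X$ as in part 3. For a face $F$, let $F_0$ be its direction space, $P_F$ the projection on $F_0$, and $N_F\subset F_0^\perp$ its normal cone. Let $\Sigma_F$ be the set of unit vectors in the relative interior of $F$. On $\Sigma_F$,
$$
|P_Fx|^2=1-\operatorname{dist}(0,\operatorname{aff}F)^2>0.
$$
So $\Sigma_F$, if nonempty, is a manifold of dimension $m=\dim F-1$.

We claim that, almost surely, $|x_D|>1$ if and only if
$$
G^\top\theta(Gx)+\eta x+\nu=0,\qquad x\in\Sigma_F,\quad\nu\in N_F,\quad\eta>0
$$
has a solution for some $F$, and that the solution is then unique.

If $|x_D|>1$, minimize over the intersection of $X$ with the unit ball. Slater's condition holds, and the multiplier of the ball is positive, since otherwise the minimizer would be global. Dividing the optimality condition by $\ell$ gives a solution.

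Conversely, take a solution and any $x'\ne x$ in $X$ with $|x'|\le1$. Then
$$
\theta^\top G(x'-x)=-\eta x^\top(x'-x)-\nu^\top(x'-x)>0.
$$
So $x$ is the unique minimizer in the ball. It is not a global minimizer, because $P_FG^\top\theta=-\eta P_Fx\ne0$. The last equation also determines $\eta$, and hence $\nu$. This proves the claim.

**Counting solutions.** Write $Q_x=I-xx^\top$ and $v=-\nu^\top x$. On $\Sigma_F\times F_0^\perp\times\mathbb R^S$ consider the field
$$
\mathcal Y(x,\nu,L)=\big(Gx-L,\;Q_x(G^\top\theta(L)+\nu)\big)\in\mathbb R^S\times x^\perp .
$$
The solutions above are the zeros of $\mathcal Y$ with $\nu\in N_F$ and $\eta=v-u(L)>0$. The domain and range both have dimension $S+n-1$. The field is smooth and Gaussian with identity covariance, and its density at zero is $\varphi_S(L)\varphi_{n-1}(Q_x\nu)$.

We use the Kac–Rice formula in the following form (Azaïs and Wschebor, 2009, Theorem 6.2 and Proposition 6.5). For a smooth nondegenerate Gaussian field between spaces of equal dimension, the expected number of zeros in a Borel set is the integral over that set of
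$$
\mathbb E\big[\,|\det\mathcal Y'|\;\big|\;\mathcal Y=0\big]\times(\text{density of }\mathcal Y\text{ at }0).
$$
We apply it in local charts, with orthonormal frames for $x^\perp$.

At a zero, the derivative of $\mathcal Y$ is
$$
(\dot x,\dot\nu,\dot L)\mapsto\big(G\dot x-\dot L,\;Q_x(G^\top A\dot L+\dot\nu)+\eta\dot x\big),\qquad \dot x\in E:=F_0\cap x^\perp .
$$
The space $x^\perp$ is the orthogonal sum of $E$ and $Q_xF_0^\perp$. The map $Q_x$ on $F_0^\perp$ has Jacobian $|P_Fx|$. Eliminating $\dot L$ leaves a block triangular matrix, so
$$
|\det\mathcal Y'|=|P_Fx|\;\big|\det(\eta I_m+Z^\top AZ)\big|,
$$
where $Z$ is the $S\times m$ matrix of $G$ restricted to $E$.

Since $\nu\perp E$, conditionally on $\mathcal Y=0$ the columns of $Z$ are independent standard Gaussian vectors in $\theta^\perp$. Therefore $Z^\top AZ=Z^\top\bar AZ\succeq0$. For $\eta>0$, the Cauchy–Binet formula gives
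$$
\mathbb E\det(\eta I_m+Z^\top\bar AZ)=\sum_{i=0}^m\frac{m!}{(m-i)!}\,\eta^{m-i}e_i(A).
$$
This is $m!$ times the coefficient of $s^m$ in $e^{s\eta}\det(I+sA)$. Integrating over $L$ and using (8), we obtain (6) with
$$
\int f\,d\pi_m=m!\sum_{\dim F=m+1}\int_{\Sigma_F}\int_{N_F}f(-\nu^\top x)\,|P_Fx|\,\varphi_{n-1}(Q_x\nu)\,d\nu\,dx.\tag{10}
$$
Zero-dimensional integrals are sums.

Finally, $|Q_x\nu|\ge|P_Fx|\,|\nu|$, so all moments of $\pi_m$ are finite. For nonsmooth $D$, mollify. The left side of (6) converges by part 1 and the condition $\mathbb P(|x_D|=1)=0$. The right side converges by part 2 and (9). $\square$

### A.2 Proof of Proposition 2

We may assume that $D_0$ is smooth away from the origin. For $d=1$ this is automatic. For $d\ge2$, average $D_0(Oz)$ over rotations $O$, using smooth densities that concentrate at the identity. This preserves sublinearity, the bounds $0\le D_0\le k|\cdot|$, and the integral of $D_0$ over the sphere. The coefficients converge by Proposition 1(2).

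Put $\psi=D_1-D_0\ge0$ and $D_\lambda=D_0+\lambda\psi$ for $\lambda\in[0,1]$. Write $T_\lambda=T_{D_\lambda}(v,\cdot)$.

**Step 1: differentiation along the path.** The set of $y$ for which $z=0$ in (4) is
$$
\mathcal A_\lambda=\{sp/\ell:p\in\partial D_\lambda(0)\}.
$$
It lies in the ball of radius $s$ and increases with $\lambda$. For fixed $y$, the vector $p$ is continuous in $\lambda$, and it is constant once $y\in\mathcal A_\lambda$.

Off $\mathcal A_\lambda$, put
$$
q=p/\ell,\qquad B=\partial q/\partial p=(I-qq^\top)/\ell,\qquad K=B\,\nabla^2D_\lambda(z),\qquad J=\det(I+sK).
$$
The map $z\mapsto y=z+sq$ is a bijection from $\mathbb R^d\setminus\{0\}$ onto the complement of $\mathcal A_\lambda$, with Jacobian $J>0$. Differentiating (4) in $\lambda$ at fixed $y$ gives $\dot p=(I+sK^\top)^{-1}\nabla\psi$.

The argument of $\Phi$ in (5) is
$$
b=(v+s)\ell-p^\top y=v\ell-D_\lambda(z)+s/\ell=v\ell-V(y).\tag{11}
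$$
Its derivative is $\dot b=((v+s)q-y)^\top\dot p=(vq-z)^\top\dot p$. Moreover $(b,y)=L+s\theta$, where $L=(v\ell-D_\lambda(z),z)$ and $L^\top\theta=v$. By (7) and the change of variables from $y$ to $z$,
$$
T_0-T_1=\int_0^1\!\!\int\varphi_S(L)\;\nabla\psi^\top\operatorname{adj}(I+sK)\,(z-vq)\;dz\,d\lambda.\tag{12}
$$

Write $z=r\omega$ with $|\omega|=1$. By homogeneity, $p$ depends only on $\omega$ and $\lambda$, and $K=K_1/r$ with $K_1$ bounded and $K_1\omega=0$. The adjugate is $O(1+r^{-(d-1)})$, while $dz=r^{d-1}dr\,d\omega$. So (12) converges absolutely, which justifies the use of Fubini's theorem. It also shows that $T_0-T_1$ is a polynomial in $s$ of degree at most $d-1$.

**Step 2: the integrand.** Let $h=D_\lambda(\omega)=p^\top\omega\ge0$. Introduce the inner product
$$
[f,f']=f^\top B^{-1}f'=\ell\,f^\top(I+pp^\top)f'.
$$
In it, $K$ is self-adjoint and positive semidefinite. We have $[q,f]=\ell^2p^\top f$ and $[\omega,f]=\ell(\omega^\top f+h\,p^\top f)$. Decompose
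$$
q=c\,\omega+q',\qquad c=\frac{\ell h}{1+h^2},\qquad[\omega,q']=0,
$$
and put $f=\operatorname{adj}(I+sK)q'$ and $W=[q',f]$. Diagonalizing $K$ shows that
$$
0\preccurlyeq W\preccurlyeq[q',q']\,J.\tag{13}
$$

Since $K\omega=0$, we have $\operatorname{adj}(I+sK)\omega=J\omega$ and $[\omega,f]=0$. Hence $p^\top f=W/\ell^2$ and $\omega^\top f=-hW/\ell^2$.

In both cases of the proposition, $\nabla\psi=\beta_1\omega+\beta_2p$. In case (i), $(\beta_1,\beta_2)=(\delta,0)$. In case (ii), $(\beta_1,\beta_2)=(k,-1)/(1-\lambda)$ for $\lambda<1$. Euler's identity gives $\beta_1+\beta_2h=\psi(\omega)$. The factor multiplying $\varphi_S(L)$ in (12) is therefore
$$
\psi(\omega)\,(r-vc)\,J+v\,(\beta_1h-\beta_2)\,W/\ell^2,\tag{14}
$$
and $\beta_1h-\beta_2\ge0$ in both cases.

**Step 3: $v>0$, both cases.** The second term of (14) has nonnegative coefficients. In the first term, the coefficient of $s^m$ in $J$ is $r^{-m}e_m(K_1)$, which vanishes for $m\ge d$. Also
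$$
|L|^2=(1+h^2)(r-vc)^2+\frac{v^2\ell^2}{1+h^2}.
$$
After integration in $r$, the coefficient of $s^m$ is a positive multiple of
$$
\psi(\omega)\,e_m(K_1)\int_0^\infty(r-vc)\,r^{\,d-1-m}\,e^{-(1+h^2)(r-vc)^2/2}\,dr.\tag{15}
$$
The last integral is strictly positive, by integration by parts. Thus $T_0\succcurlyeq T_1$.

For strictness, note that for $\lambda\ge1/2$ the function $D_\lambda-c_0|\cdot|$ is convex, with $c_0=\delta/2$ or $c_0=k/2$. Hence $e_m(K_1)$ is bounded below for $m\le d-1$. The other positive factors depend continuously on $(\ell,h)$, which ranges over a compact set. So the coefficient of $s^m$ in $T_0-T_1$ is at least a positive constant times $\int\psi\,d\omega$. The constant is uniform under the smoothing of $D_0$, and strictness passes to the limit.

**Step 4: $v\le0$, case (i).** Now $vh\le0$. By (13), expression (14) is, coefficient by coefficient, at least $J$ times its value at $s=0$. That value is
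$$
\delta\,\omega^\top(z-vq)=\delta\,(r-vh/\ell)\ge0.
$$
Hence $T_0\succcurlyeq T_1$.

**Step 5: $v\le0$, case (ii).** Put $\ell_k=\sqrt{1+k^2}$, so that $\ell\le\ell_k$ along the whole path. Let $V_\lambda$ be the function (3) for $D_\lambda$, and define
$$
U_\lambda(s)=e^{sv+s^2/2}\,\mathbb E\,\Phi\big(v\ell_k-V_\lambda(Y)\big).
$$
By (11), $T_\lambda$ is the same expression with $\ell$ in place of $\ell_k$. We estimate the three terms of
$$
T_0-T_1=(T_0-U_0)+(U_0-U_1)+(U_1-T_1).\tag{16}
$$
Each set $\mathcal A_\lambda$ has Gaussian measure $O(s^d)$ as $s\downarrow0$.

For the first term, change variables off $\mathcal A_0$ and use (7):
$$
T_0-U_0=\int\!\!\int_{v\ell_k-D_0(z)}^{v\ell-D_0(z)}\varphi_S(a,z)\,e^{s(v-u)}J\,da\,dz+O(s^d).
$$
Here $u=(a+D_0(z))/\ell\le v$, so the integral is a series with nonnegative coefficients.

For the second term, the minimizer in (3) is unique, so $\partial_\lambda V_\lambda(y)=\psi(z)$. This vanishes on $\mathcal A_\lambda$. The same change of variables gives
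$$
U_0-U_1=\int_0^1\!\!\int\varphi_S\big(v\ell_k-D_\lambda(z),z\big)\,e^{s(v-u)}\,\psi(z)\,J\,dz\,d\lambda.
$$
Now $u=v\ell_k/\ell\le v$, so this series also has nonnegative coefficients.

For the third term, $\ell=\ell_k$ off $\mathcal A_1$, so $U_1-T_1=O(s^d)$.

By (16), the coefficients of $T_0-T_1$ of order below $d$ are nonnegative. By Step 1 there are no others. $\square$

### A.3 Proof of Theorem 2

Let $(y,z)$ be the centered losses of $x_0$ and $x_1$, scaled to unit variance. This pair is spherically distributed. Put $\kappa=\mathbb E\,y^2z^2$. Differentiating $\mathbb E[\Psi(y)z]$ under rotations gives
$$
\mathbb E[\Psi'(y)z^2]=\mathbb E[y\Psi(y)]
$$
for smooth $\Psi$ with bounded derivative.

We use the limit theorem for convex M-estimators (Haberman, 1989; Niemiro, 1992). Suppose a random criterion is convex on an open convex set and has square-integrable subgradients near the minimizer $\vartheta_0$ of its mean. Suppose the mean has a positive definite Hessian $H$ at $\vartheta_0$. Then the sample minimizers satisfy $\sqrt S(\hat\vartheta-\vartheta_0)\Rightarrow N(0,H^{-1}CH^{-1})$, where $C$ is the covariance of the gradient at $\vartheta_0$.

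**Part 1.** Take a smooth, even, compactly supported function $\chi$. For small $|\epsilon|$, the function $w_\epsilon(t)=(1+t^2)/2+\epsilon\chi(t)$ is positive and strongly convex. Define
$$
\mathcal D_\epsilon(L)=\inf_{c\in\mathbb R,\;b>0}\;\frac1S\sum_{i=1}^Sb\,w_\epsilon\Big(\frac{L_i-c}{b}\Big).
$$
This function is nonnegative, sublinear and invariant under adding constants. Moreover $\mathcal D_0=\operatorname{sd}$ and $\mathcal D_\epsilon\le(1+|\epsilon|\sup|\chi|)\operatorname{sd}$.

Minimizing $\operatorname{mean}+\lambda\mathcal D_\epsilon+\delta\operatorname{sd}$ over $\beta$ is a convex M-estimation problem, with a location and a scale parameter for each deviation term. The population optimum has $\beta=0$, zero locations, and scales $b_\epsilon$ and $1$, where $b_\epsilon\to1$ as $\epsilon\to0$. The Hessian is positive definite by strong convexity. The symmetry $z\mapsto-z$ decouples $\beta$ from the other parameters. Hence $\sqrt S\hat\beta$ is asymptotically centered normal with variance
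$$
\mathcal V(\Psi)=\frac{\mathbb E[\Psi(y)^2z^2]}{(\mathbb E[y\Psi(y)])^2},\qquad\Psi(y)=1+\lambda w_\epsilon'(y/b_\epsilon)+\delta y.\tag{17}
$$

For $\operatorname{mean}+k\operatorname{sd}$ this equals $\kappa+k^{-2}$. For fixed $\lambda$ it tends to $\kappa$ as $\delta\to\infty$. For $\delta=0$, its limit as $\lambda\to\infty$ is
$$
\kappa+2\epsilon\,\mathbb E[y\chi'(y)(z^2-\kappa)]+o(\epsilon).
$$

Suppose the coefficient of $\epsilon$ vanishes for every $\chi$. Then $\mathbb E[z^2\mid y]=\kappa$ almost surely, so $\kappa=1$. The rotation identity becomes $\mathbb E\Psi'(y)=\mathbb E[y\Psi(y)]$, which is Stein's characterization of the normal law. An elliptical vector with a nondegenerate normal marginal is normal.

For non-normal returns we can therefore choose $\chi$, $\epsilon$ and $\lambda$ so that $\rho=\operatorname{mean}+\lambda\mathcal D_\epsilon$ has limiting variance below $\kappa$. This is strictly less than the limiting variance of $\rho+\delta\operatorname{sd}$ for large $\delta$, and of $\operatorname{mean}+k\operatorname{sd}$ for every $k>0$. Comparing the probabilities of $|\hat\beta|>S^{-1/2}$ contradicts both parts of Theorem 1.

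**Part 2.** Let $y_\alpha$ be the $\alpha$-quantile of $y$ and $f_y$ its density. Apply the limit theorem to the criterion $\gamma+(y+\beta z-\gamma)_+/(1-\alpha)$. Its Hessian at $(\beta,\gamma)=(0,y_\alpha)$ is
$$
\frac{f_y(y_\alpha)}{1-\alpha}\operatorname{diag}\big(\mathbb E[z^2\mid y=y_\alpha],\,1\big).
$$
By the rotation identity, $f_y(y_\alpha)\,\mathbb E[z^2\mid y=y_\alpha]=\mathbb E[y\mathbf 1_{\{y>y_\alpha\}}]$. So the limiting variance is $\mathcal V(\Psi)$ with $\Psi=\mathbf 1_{\{y>y_\alpha\}}$.

This variance stays bounded as the number $\tau$ of degrees of freedom decreases to four. The robust variance exceeds $\kappa=(\tau-2)/(\tau-4)$, which tends to infinity. The conclusion follows as in part 1. $\square$

### A.4 Proof of Theorem 3

After centering and scaling, the loss vector is $y+\beta z$, where $y,z\in\mathbb R^S$ are independent standard Gaussian vectors. We compare $\mathbb E(\varepsilon^2-\hat\beta^2)$ for the two models.

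If the robust minimizer is interior, it is the unique minimizer over $\mathbb R$. Adding $cz$ to $y$ shifts that minimizer by $-c$. Condition on $z$ and on the component of $y$ orthogonal to $z$. The remaining coefficient $c$ is $N(0,|z|^{-2})$. So the density of the robust $\hat\beta$ on $(-\varepsilon,\varepsilon)$ is at most $\mathbb E|z|/\sqrt{2\pi}$, and
$$
\mathbb E(\varepsilon^2-\hat\beta^2)\le\tfrac43\,\varepsilon^3\sqrt{S/(2\pi)}\qquad\text{for every }k.\tag{18}
$$

Nominal VaR is the $j$-th lowest of the lines $y_i+\beta z_i$, with $j=\lceil\alpha S\rceil$. Take $S$ large enough that $j\ge2$. For fixed $S$, two different pairs of lines both cross in $[-\varepsilon,\varepsilon]$ with probability $O(\varepsilon^2)$.

Suppose exactly one pair crosses, its slopes have opposite signs, and $j-2$ other lines lie below the crossing. Then VaR is the maximum of these two lines on the whole interval, and its unique minimizer is the crossing point. The intensity in $\beta$ of crossings of this type is continuous, and at $\beta=0$ it equals
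$$
\binom S2\,\mathbb E\big[|z_1-z_2|\mathbf 1_{\{z_1z_2<0\}}\big]\binom{S-2}{j-2}\int\varphi^2\,\Phi^{j-2}(1-\Phi)^{S-j}
=\frac{S\,\mathbb E\varphi(Y_S)}{\sqrt{2\pi}}.
$$
Here $Y_S$ is the $(j-1)$-th smallest of $S-1$ standard normal variables. Hence, for nominal VaR,
$$
\mathbb E(\varepsilon^2-\hat\beta^2)\ge\tfrac43\,\varepsilon^3\,\frac{S\,\mathbb E\varphi(Y_S)}{\sqrt{2\pi}}+o(\varepsilon^3)\qquad(\varepsilon\downarrow0).
$$
Since $\mathbb E\varphi(Y_S)\to\varphi(\Phi^{-1}(\alpha))>0$, we have $\sqrt S\,\mathbb E\varphi(Y_S)>1$ for large $S$. For such $S$ and small $\varepsilon$, the last bound exceeds (18). $\square$
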